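# Lower Bounds for Acquiring Sudoku from Complete Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint acquisition builds a constraint network from complete assignments classified by a user. Sudoku is a standard benchmark for this task. The Conacq system failed to converge on it within a thousand examples, and missing background knowledge was suggested as the cause. We show that the obstacle lies in the target itself. For every bias containing the Sudoku disequalities, convergence on the $9\times9$ grid requires more than $10^9$ negative examples, however they are chosen. For boxes of side $m$ it requires at least $m^{(10-o(1))m}$, which is superpolynomial in the number of variables. Latin squares of order $n$, over the bias of all disequalities, need only $\Theta(n^6)$. Our construction also shows that every subset of the 810 disequalities of $9\times9$ Sudoku with the same solutions has at least 648 members. This bound is tight and proves a conjecture of Demoen and Garcia de la Banda.

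## 1 Introduction

Writing a constraint model takes expertise, whereas recognizing a solution is often easy. Constraint acquisition exploits this difference. In the framework of Bessiere, Koriche, Lazaar and O'Sullivan [4], the learner receives a set of candidate constraints, called the bias. It collects classified assignments until all the networks that agree with them have the same solutions. The examples may be supplied by the user or chosen by the learner as membership queries.

Two negative results in [4] concern the number of examples. The first is Theorem 4, an exponential lower bound on membership queries for a specially built family of targets. That bound rests on the difficulty of finding a good positive example: one suitable solution identifies the target within the family. The second is experimental. Sudoku is the only benchmark on which the active learner Conacq.2 did not converge within 1000 queries. The authors suggest that their background knowledge probably lacked the right rules.

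We show that no background knowledge, query strategy or supply of positive examples can repair this failure on the $9\times9$ grid. For every bias containing the Sudoku disequalities, convergence requires at least
$$1\,175\,731\,200$$
negative examples. On the $16\times16$ grid it requires more than $8\cdot10^{17}$, and the bound grows superpolynomially with the grid (Theorem 1). The boxes are responsible: for $9\times9$ Latin squares over the bias of all disequalities, the optimal number of negative examples is $162\,000$. These statements concern complete assignments, as in [4].

The cause is redundancy. No Sudoku disequality can be violated alone, and the learner needs a separate example for every minimal set of disequalities that can be violated together. We construct many such sets from the cycles of a small graph.

The same sets determine how small the acquired network can be. Demoen and Garcia de la Banda [5] found subnetworks with 648 of the 810 disequalities that are equivalent to $9\times9$ Sudoku. In 2012 they conjectured that no smaller one exists. We prove their conjecture (Theorem 2), without computer search.

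Section 2 fixes the notation. Section 3 relates convergence to violation sets and shows how to construct them. Section 4 bounds the number of examples, and Section 5 the size of the network. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Background

This section recalls the acquisition model and describes the Sudoku networks.

### 2.1 Constraint Acquisition

The variables and their finite domain are known to the learner. A *network* is a set of constraints, and two networks are *equivalent* if they have the same solutions. A *bias* $\mathbf B$ is a finite set of constraints, and the *target* is a network $C\subseteq\mathbf B$. An *example* is an assignment of all the variables. It is *positive* if it is a solution of $C$ and *negative* otherwise. A *membership query* asks for the label of an example.

**Definition 1 (Convergence).** *A set $E$ of examples* yields convergence *if every subset of $\mathbf B$ that accepts the positive examples of $E$ and rejects its negative examples is equivalent to the target.*

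*Background knowledge* in [4] is a set of correct rules, each stating that some constraints entail another. Closing a network under such rules leaves its solutions unchanged. Background knowledge can therefore help to detect convergence, but it does not affect whether $E$ yields convergence.

### 2.2 Sudoku Networks

Throughout the paper $m\ge3$. The grid has $m^2\times m^2$ cells, each a variable over the same $m^2$ symbols. A *line* is a row or a column, and a *unit* is a line or one of the $m\times m$ boxes. A *band* consists of $m$ boxes side by side, and a *stack* of $m$ boxes one above another. A *chute* is a band or a stack. We write $(b,s)$ for the box in band $b$ and stack $s$.

**Definition 2 (Sudoku Network).** *The network $S_m$ has one disequality for each pair of distinct cells that share a unit.*

We identify a disequality with its pair of cells. A *line pair* lies in a line and in no box. A *box pair* lies in a box and in no line. A *double pair* lies in both a box and a line. In $S_3$ each line has 27 line pairs. Each box has 18 box pairs, 9 horizontal double pairs and 9 vertical double pairs. The total is 810.

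We use two facts about matchings. The first is König's theorem: the edges of a regular bipartite multigraph split into perfect matchings. The second is the following.

> (A) For $k\ge2$, the graph $K_{k,k}$ has a perfect matching disjoint from any given matching.

To see (A), extend the given matching to a perfect one and shift it cyclically.

## 3 Violation Sets

In this section we reduce our questions to the study of the sets of constraints that an assignment can violate. We then give a necessary condition on these sets and a way to build them.

### 3.1 Violation Sets and Convergence

**Definition 3 (Violation Set).** *Let $\kappa_C(\boldsymbol x)$ be the set of constraints of $C$ violated by the assignment $\boldsymbol x$. A* violation set *of $C$ is a nonempty set of this form. We write $\nu(C)$ for the number of violation sets that are minimal under inclusion.*

**Proposition 1.** *Let $C\subseteq\mathbf B$ be the target.*

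1. *Every set of examples that yields convergence contains at least $\nu(C)$ negative examples.*
2. *Suppose that a randomized learner identifies every target in $\mathbf B$, up to equivalence, with probability at least $2/3$. On target $C$ it asks at least $\nu(C)/3$ membership queries in expectation, whatever positive examples it is given initially.*
3. *If every constraint of $\mathbf B\setminus C$ is violated by some solution of $C$, then some set of $\nu(C)$ negative and at most $|\mathbf B\setminus C|$ positive examples yields convergence.*

*Proof.* Let $K$ be a minimal violation set. The networks $C$ and $C\setminus K$ disagree on $\boldsymbol x$ exactly when $\varnothing\ne\kappa_C(\boldsymbol x)\subseteq K$, that is, when $\kappa_C(\boldsymbol x)=K$. Such an $\boldsymbol x$ exists, so convergence requires one among the examples. Distinct sets $K$ require distinct examples, which proves 1.

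For 2, run the learner on $C$ and on $C\setminus K$ with the same initial examples and random bits. The runs agree until a query with violation set $K$ is asked. The output is equivalent to $C$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. So such a query is asked with probability at least $1/3$. Summing over $K$ gives the bound.

For 3, take one negative example for each minimal violation set, and one solution violating each constraint of $\mathbf B\setminus C$. Any consistent network $C'$ is a subset of $C$. If $C'$ accepted a non-solution, then $C\setminus C'$ would contain a minimal violation set, and $C'$ would accept the corresponding negative example. □

### 3.2 The Unit Graph

**Definition 4 (Unit Graph).** *The multigraph $G_m$ has a vertex for each chute and one further vertex $o$. Its edges are the units. A row joins $o$ to its band, the box $(b,s)$ joins $b$ to $s$, and a column joins its stack to $o$.*

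Two parallel edges count as a cycle. An assignment *breaks* a unit if it repeats a symbol in it.

**Lemma 1.** *The units broken by a non-solution of $S_m$ include a cycle of $G_m$. Consequently, a violation set is minimal if it consists of one line pair or box pair from each unit of a cycle.*

*Proof.* Choose a symbol that is repeated in some unit. Let $\delta(U)$ be its number of occurrences in the unit $U$, minus one. Orient rows away from $o$, boxes from bands to stacks, and columns towards $o$. The lines of a chute cover the same cells as its boxes, and the rows cover the same cells as the columns. Hence $\delta$ is a circulation. It is nonzero, so its support contains a cycle of the undirected graph. An unbroken unit contains every symbol once, so every unit in the support is broken.

For the second claim, each line pair or box pair lies in only one unit. The units containing the pairs of a proper subset therefore include no cycle. □

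### 3.3 Building Violation Sets

We will create all violations with two symbols. The next lemma places the remaining symbols without creating any others. It does not assume that $P$ is the set of cells of two symbols in some solution.

**Lemma 2.** *Let $P$ be a set of cells with exactly two cells in every unit. Suppose that in every box these two cells lie in different columns. Then the other cells can be filled with $m^2-2$ symbols so that each of them occurs once in every unit.*

*Proof.* Call the intersection of a column and a box a *segment*. In a stack, the segments are the edges of a complete bipartite graph between columns and boxes. Those meeting $P$ form a 2-regular subgraph. Apply König's theorem to this subgraph and to its complement. This labels the segments by $1,\dots,m$ so that each label occurs once in every box and once in every column. Segments labelled 1 or 2 contain one cell of $P$, and the others contain none.

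Each symbol will be given one label per stack, and will be written once in every segment of that stack with that label. It then occurs once in every box and every column, whichever rows we choose.

Fix a set $H$ of $h=\lfloor m/2\rfloor$ stacks. The symbol $w_1$ has label 1 on $H$ and label 2 elsewhere. The symbol $w_2$ has the opposite labels. The other symbols have the same label on every stack: $m-2$ of them for each of the labels 1 and 2, and $m$ for each further label. This makes $m^2-2$ symbols. It remains to choose the rows, which we do separately in each band.

*Placing $w_1$ and $w_2$.* For $k=0,1,2$, let $R_k$ be the set of rows of the band with exactly $k$ cells of $P$ labelled 1. Such a row has $2-k$ cells of $P$ labelled 2. The band has $m$ cells of $P$ labelled 1, so $|R_0|=|R_2|\le h$. Choose a set $Q$ of $h$ rows with $R_0\subseteq Q\subseteq R_0\cup R_1$, and put $Q'=(Q\setminus R_0)\cup R_2$.

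We place $w_1$ using bijections $H\to Q$ and $H^c\to Q^c$ from stacks to rows. We place $w_2$ using bijections $H\to Q'$ and $H^c\to Q'^c$. These bijections must avoid $P$.

The rows used with label 1 are those of $Q$ and $Q'^c$, which lie in $R_0\cup R_1$. The rows used with label 2 are those of $Q^c$ and $Q'$, which lie in $R_1\cup R_2$. For each bijection the forbidden positions therefore form a matching, and (A) applies unless $m=3$ and the domain is the singleton $H$. In that case, if $R_0\neq\varnothing$ then $Q=R_0$ and $Q'=R_2$, and nothing is forbidden. If $R_0=\varnothing$, we choose for $Q=Q'$ a row that contains no cell of $P$ in the stack of $H$.

*Placing the other symbols.* A row of $R_0$ belongs to both $Q$ and $Q'^c$, a row of $R_1$ to exactly one of them, and a row of $R_2$ to neither. So every row now has two occupied cells labelled 1. It has four occupied cells in all, hence also two labelled 2. Every segment labelled 1 or 2 has two occupied cells.

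The empty cells with a given label thus form a regular bipartite graph between the rows and boxes of the band. Its degree is $m-2$ for the labels 1 and 2, and $m$ for the others. König's theorem gives one perfect matching for each remaining symbol with that label. □

We call the two special symbols $+$ and $-$, and describe their positions one chute at a time.

**Definition 5 (Plan/Layout).** *A* plan *of a chute is a 2-regular bipartite multigraph between its lines and its boxes, with a sign on each edge. It is* simple *if it has no parallel edges. A unit is* pure *if its two edges have the same sign, and* mixed *otherwise.*

*A* layout *consists of a plan for each chute and, in each box, a sign-preserving pairing of its two band edges with its two stack edges.*

Two paired edges specify a row, a column and a sign, hence a signed cell. The pairing is forced in a mixed box and can be chosen freely in a pure box.

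**Lemma 3.** *Suppose that all stack plans of a layout are simple, or that all band plans are simple. Then every unit has two signed cells, and some assignment violates exactly the pairs formed by the signed cells of the pure units.*

*Proof.* By transposition, assume that the stack plans are simple. The signed cells then satisfy the hypothesis of Lemma 2. Write their signs in them and fill the other cells by that lemma. A symbol is repeated in a unit only when its two signed cells have the same sign. □

The following plan will be used twice. Take distinct boxes $e,e'$ of a chute and two sets $A,A'$ of two lines each. Join $e$ to $A$ by $+$ edges and $e'$ to $A'$ by $-$ edges. Match the other $m-2$ boxes to the lines outside $A$ by $+$ edges, and to the lines outside $A'$ by $-$ edges. We call this a *transit plan*. Its only pure units are $e$ and $e'$. For $m\ge4$ it can be made simple by (A). For $m=3$ it is simple exactly when $A\ne A'$.

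## 4 The Number of Examples

We now count minimal violation sets, first for Sudoku and then for Latin squares.

### 4.1 Sudoku

**Theorem 1.** *Let $t_m=m\big((m-1)^2+\binom{m-1}{2}^2\big)$. Then $\nu(S_3)\ge 1\,175\,731\,200$, and for $m\ge4$,*
$$\nu(S_m)\ \ge\ (m!)^2\;2^{2m-1}\;t_m^2\;\binom m2^{4m-4}\ =\ m^{(10-o(1))m}.$$
*For every bias containing $S_m$, convergence on the target $S_m$ requires at least this many negative examples.*

*Proof.* Order the bands as $b_1,\dots,b_m$ and the stacks as $s_1,\dots,s_m$, in one of $(m!)^2$ ways. We build layouts whose pure units form a cycle
$$o,\ b_1,\ s_1,\ b_2,\ s_2,\ \dots,\ b_m,\ s_m,\ o.$$
The boxes $(b_k,s_k)$ will have sign $+$ and the boxes $(b_{k+1},s_k)$ sign $-$. The row and the column on the cycle will have sign $+$.

*Inner chutes.* Each of the $2m-2$ chutes other than $b_1$ and $s_m$ contains one of these boxes of each sign. Give it a transit plan, simple whenever possible. There are $\binom m2^2$ choices of $(A,A')$.

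*End chutes.* In $b_1$, let $e=(b_1,s_1)$. Choose a row $r$, a set $N(e)$ of two rows and a set $N(r)$ of two boxes, with $r\in N(e)$ if and only if $e\in N(r)$. There are $t_m$ choices. Join $e$ to $N(e)$ and $r$ to $N(r)$ by $+$ edges, taking the edge $re$ only once if it occurs. Equally many rows and boxes remain untouched, and we match them by $+$ edges.

Finally, match the $m-1$ rows other than $r$ to the $m-1$ boxes other than $e$ by $-$ edges. The $+$ edges between these rows and boxes form a matching, so (A) lets us avoid them. The resulting plan is simple, and its pure units are $r$ and $e$. The stack $s_m$ is treated in the same way.

*Pairings.* Each of the $2m-1$ pure boxes now has two distinct rows and two distinct columns. Its two pairings give two different box pairs.

For $m\ge4$ all plans are simple. Lemma 3 gives a violation set with one pair from each unit of the cycle. The pairs in the two lines are line pairs, because their cells lie in different boxes. The set is therefore minimal by Lemma 1. It determines the two orders, all the sets $A,A'$, the choices counted by $t_m$, and the pairings. Multiplying the numbers of choices gives the bound.

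For $m=3$ there are two inner bands and two inner stacks. Each has 9 choices of $(A,A')$, of which 6 give a simple plan. Lemma 3 applies if both inner bands or both inner stacks have simple plans, which leaves $2\cdot9^2\cdot6^2-6^4=4536$ choices. As $t_3=15$, we obtain
$$36\cdot32\cdot225\cdot4536=1\,175\,731\,200.$$
The last claim follows from Proposition 1. □

**Example 1.** The following grid comes from the construction, with 1 and 2 in the roles of $+$ and $-$.

$$\begin{array}{ccc|ccc|ccc}
7&5&6&8&\mathbf1&3&9&4&\mathbf1\\
8&\mathbf1&4&9&5&6&7&2&3\\
9&3&\mathbf1&7&4&2&8&5&6\\ \hline
6&7&3&\mathbf1&8&5&2&9&4\\
\mathbf2&8&5&3&9&4&6&7&\mathbf1\\
4&9&\mathbf2&6&7&\mathbf1&3&8&5\\ \hline
5&4&7&\mathbf2&3&8&\mathbf1&6&9\\
3&2&8&4&6&9&5&\mathbf1&7\\
1&6&9&5&\mathbf2&7&4&3&8
\end{array}$$

It violates seven pairs: one in the first row, one in the last column, and one in each of five boxes. Until the learner sees an example that violates exactly these seven, it cannot exclude the network formed by the other 803. ♢

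A bias over a fixed finite language has size polynomial in the number $m^4$ of variables. So if the bias contains $S_m$, Sudoku is not learnable by membership queries in the sense of [4, Definition 10]. By Proposition 1, the lower bound of Theorem 1 also holds, up to a factor of three, for randomized learners with error at most $1/3$.

### 4.2 Latin Squares

Let $L_n$ be the network of row and column disequalities on an $n\times n$ grid with $n$ symbols.

**Proposition 2.** *For $n\ge4$,*
$$\nu(L_n)=2\binom n2^3+n^2\Big((n-1)^2+\binom{n-1}2^2\Big).$$
*In particular $\nu(L_9)=162\,000$.*

*Proof.* Call two pairs *compatible* if they lie in distinct parallel lines, or if they lie in a row and a column whose common cell belongs to both pairs or to neither. The formula counts the sets of two compatible pairs. It suffices to show that every violation set contains such a set, and that each such set is a violation set.

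Consider a non-solution. If it breaks two parallel lines, the first claim holds. Otherwise, say it breaks the row $r$, repeating the symbol $a$ there. Then $a$ occurs more than $n$ times in the grid, so it is also repeated in a column $c$. Choose a pair of occurrences of $a$ in each of $r$ and $c$, both containing the common cell if that cell holds $a$. These pairs are compatible.

Conversely, given pairs in two rows, write $+$ on one and $-$ on the other. For each sign, match the other $n-2$ rows to the columns that lack it, using (A) to avoid collisions. Two columns are treated symmetrically. Given compatible pairs in a row $r$ and a column $c$, write $+$ on both and on a perfect matching of the untouched rows and columns. By (A), write $-$ on empty cells that match the rows other than $r$ to the columns other than $c$. In each case every line has two filled cells, and König's theorem places the other $n-2$ symbols without further violations. □

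Two cells that share no line are equal in some Latin square. By Proposition 1, $\nu(L_n)=\Theta(n^6)$ is therefore the optimal number of negative examples over the bias of all disequalities.

## 5 The Size of the Acquired Network

In this section $m=3$. Call $F\subseteq S_3$ *removable* if $S_3\setminus F$ is equivalent to $S_3$. This holds exactly when $F$ contains no violation set. We fix a removable set $F$ and show that $|F|\le162$. The proof selects a few weighted pairs at random and uses Lemma 3 to limit how many of them can belong to $F$.

### 5.1 Selecting Pairs at Random

**Lemma 4.** *In each chute, at most one line contains a line pair of $F$.*

*Proof.* Suppose that two rows of a band contain line pairs $p,p'\in F$. Write $+$ on $p$ and $-$ on $p'$. In two distinct cells of the third row, write $+$ in the box missed by $p$ and $-$ in the box missed by $p'$. Each row and each box of the band has seven empty cells, which König's theorem fills with the other seven symbols. The three boxes are unbroken, and the only pairs violated in the band are $p$ and $p'$.

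Each column now holds a set of three symbols. To obtain the corresponding sets for the other two bands, shift these sets cyclically within each stack by one and by two places. Every box and every column then receives all nine symbols. In each new band, the incidence graph of columns and symbols is 3-regular, and its three perfect matchings give unbroken rows. Thus $\{p,p'\}$ is a violation set, a contradiction. Stacks are treated symmetrically. □

In each chute, fix a *distinguished line* that contains all the line pairs of $F$ lying in the lines of that chute.

Independently in each chute, choose a uniformly random bijection from boxes to lines. We say that a box *omits* its image. Joining each box to the two lines it does not omit gives a 6-cycle, the *hexagon* of the chute.

Deleting the omitted row and column from a box leaves four cells, its *square*. In each square, select one of the two diagonals, uniformly and independently. A box is *open* if its selected diagonal belongs to $F$.

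Let $T^r$ be the set of boxes containing a box pair of $F$ that avoids the omitted row. Define $T^c$ in the same way for columns. Both sets contain all open boxes. The set $T^r$ depends only on the bijections of the bands, and $T^c$ only on those of the stacks.

**Lemma 5.** *$T^r$ and $T^c$ are forests in $G_3$.*

*Proof.* Suppose that $T^r$ contains a cycle. In each of its boxes choose a box pair of $F$ avoiding the omitted row. The cycle has even length, so its boxes can be signed alternately. Give each chute on the cycle the transit plan specified by the lines that meet its two chosen pairs. Give every other chute its hexagon with alternating signs. Pair the edges in the pure boxes so as to produce the chosen pairs.

Distinct boxes of a band omit distinct rows, so all band plans are simple. By Lemma 3 the chosen pairs form a violation set, a contradiction. The proof for $T^c$ is symmetric. □

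Each box $e=(b,s)$ receives a *marked column* as follows.

- **(M1)** If $T^r$ contains a path from $b$ to $s$ with at least three boxes, mark the column omitted by the last box of that path.
- **(M2)** Otherwise, mark the column in which the selected diagonal of $e$ meets the distinguished row of $b$. If $e$ omits that row, use the upper row of the square instead.

The last box in (M1) differs from $e$, so the marked column always meets the square of $e$. The *marked row* of $e$ is defined by transposition, using the path from $s$ to $b$ in $T^c$.

**Definition 6 (Terminal).** *A band has four* terminals*, each a pair of cells.*

- *Its* line terminal *has one cell in each of the two boxes that do not omit the distinguished row, namely the cell of that row in the marked column. Its* carrier *is the distinguished row.*
- *Each of its three boxes gives a* side terminal*, formed by the two cells of the square in the marked column. Its* carrier *is that box.*

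*The terminals of a stack are defined by transposition.*

Thus the side terminals of a band are vertical, and those of a stack are horizontal. Give weight 3 to each line terminal, weight 2 to each selected diagonal, and weight 1 to each side terminal. Let $W$ be the total weight of those that belong to $F$.

**Lemma 6.** $\mathbb E[W]=|F|/9$.

*Proof.* A selected diagonal is uniform among the 18 box pairs of its box.

Condition on all band bijections, which fixes $T^r$. Under either rule, the marked column of $(b,s)$ is uniform among the three columns. It depends only on the bijection of $s$ and the diagonal of $(b,s)$, so the marked columns of the three boxes of a band are independent.

The band bijections are themselves uniform. Hence the line terminal of a band is uniform among the 27 line pairs of its distinguished row. Likewise, each of its side terminals is uniform among the 9 vertical double pairs of its box. The transposed statements hold for stacks. Every pair of $F$ therefore contributes $3/27$, $2/18$ or $1/9$ to the expectation. □

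### 5.2 Forbidden Configurations

**Lemma 7.** *Let $\tau\ne\tau'$ be terminals of chutes $u$ and $v$, and let $\pi$ be a path of open boxes from $u$ to $v$. Then $\tau$ and $\tau'$ do not both belong to $F$ in any of the following situations:*

- *(a) $u=v$;*
- *(b) $\pi$ has positive even length, and both are line terminals;*
- *(c) $\pi$ is a single box, $\tau$ is a line terminal, and this box is not the carrier of $\tau'$;*
- *(d) $\pi$ has positive even length, $\tau$ is a line terminal, and the carrier of $\tau'$ is an open box outside $\pi$.*

*Proof.* We show that $\tau$, $\tau'$ and the selected diagonals of $\pi$ form a violation set. This suffices, since these diagonals belong to $F$.

If both terminals are sides, they belong to the same chute. So by transposition we may assume that every side among $\tau,\tau'$ is horizontal, and hence is a terminal of a stack. Call the band containing such a side its *tail*. If there are two tails, they are distinct. No tail lies on $\pi$. This is immediate in (a) and (c), and in (d) it holds because the open boxes form a forest.

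*Plans on the path.* In the hexagon of each chute on $\pi$, single out its boxes on $\pi$ and the carriers of its terminals among $\tau,\tau'$. These are always two distinct units. The hexagon has exactly two signings that make these two units pure and the other four mixed, and they are opposite. Choose the signings successively along $\pi$ so that each box of $\pi$ has the same sign in both its chutes. Pair its edges so as to produce its selected diagonal.

Summing the edge signs of a hexagon over its lines and over its boxes gives the same total. Hence a pure line and a pure box have the same sign, and two pure boxes have opposite signs. In particular, signs alternate along $\pi$.

*Plans off the path.* In a tail, join the row of the side to its carrier by two parallel edges, with the sign that the carrier has in its stack. The signed cells of that row and that box are then the side itself. Join the other two rows to the other two boxes by a 4-cycle with alternating signs. In every remaining chute, use the hexagon with alternating signs. In each chute off $\pi$ we are still free to choose between two alternations.

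This defines a layout. Its pure units are the boxes of $\pi$, the two carriers, and the rows of the sides. It remains to make the signed cells of each carrier line coincide with its terminal.

*Cells of a line terminal.* Let $\ell$ be a carrier line, with sign $\sigma$. Let $e$ be one of the two boxes adjacent to $\ell$ in its hexagon, and let $w$ be the other chute containing $e$. We need the signed cell of $\ell$ in $e$ to lie on the line of $w$ that is marked for $e$. There are four cases.

1. *The box $e$ is on $\pi$.* It belongs to both forests, so (M2) applies. The required cell is the cell of the selected diagonal on $\ell$, which the layout provides.

2. *The chute $w$ is on $\pi$, but $e$ is not.* The distance along $\pi$ from the chute of $\ell$ to $w$ is odd and at least 3. We are thus in (b) or (d). As there are only six chutes, $\pi$ has four boxes and $w$ is an inner vertex. Counting from the chute of $\ell$, the path enters $w$ by its third box $e_3$, which has sign $\sigma$. All lines of $w$ are mixed, and two of them receive their edge of sign $\sigma$ from $e_3$. So the edge of sign $\sigma$ at $e$ goes to the line omitted by $e_3$. By (M1), this is the marked line.

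3. *The chute $w$ is a tail.* Then $\ell$ is a column. If $e$ is the carrier of the side, the signed cell lies in the row of the side, which is the marked row. Otherwise we are in (d). The path $\pi$ followed by the carrier of the side is then a path in $T^c$ from $u$ to $w$ with at least three boxes. By (M1), the marked row of $e$ is the row omitted by that carrier. It differs from the row of the side, so it lies on the 4-cycle. Choose the alternation in which its edge to $e$ has sign $\sigma$.

4. *The chute $w$ is off $\pi$ and is not a tail.* The marked line is adjacent to $e$ in the hexagon of $w$. Choose the alternation in which this edge has sign $\sigma$.

One line imposes at most one requirement on any chute $w$. Two lines can impose requirements on the same chute only in (b). There the two lines are parallel and have opposite signs, and there are no tails. In that event, replace the plan of $w$ by a perfect matching of $+$ edges that meets one requirement and a perfect matching of $-$ edges that meets the other. All units of $w$ remain mixed.

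In (b), all chutes of the same kind as $u$ still have their hexagons as plans. In the other situations, all stacks do. So Lemma 3 applies and gives the desired violation set. □

### 5.3 The Minimum Size

**Theorem 2.** *The smallest subsets of $S_3$ that are equivalent to $S_3$ have exactly 648 constraints.*

*Proof. Upper bound* (due to [5]). Choose one line in each chute and remove its 27 line pairs. The six lines form a star in $G_3$, so these 162 pairs are removable by Lemma 1.

*Lower bound.* Let $F$ be removable, and fix any outcome of the random choices. The open boxes form a forest on the six chutes. Consider a component with $k$ chutes. We show that its diagonals and terminals contribute at most $3k$ to $W$.

Its open boxes contribute $2(k-1)$. By Lemma 7(a), each of its chutes has at most one terminal in $F$. If at most one of these is a line terminal, the contribution is at most
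$$2(k-1)+(k-1)+3=3k.$$

Otherwise, by Lemma 7(b), the component has exactly two line terminals in $F$, one at a band $b$ and one at a stack $s$. By Lemma 7(c), the path between them has at least three boxes.

Let $s'$ be the neighbour of $b$ on this path. Lemma 7(c), applied from $b$, excludes from $F$ every terminal of $s'$ except the side carried by $(b,s')$. Lemma 7(d), applied to the path from $s$ to $s'$, excludes that side too. So $s'$ has no terminal in $F$. By symmetry, neither has the neighbour of $s$ on the path. The contribution is therefore at most
$$2(k-1)+(k-4)+2\cdot3=3k.$$

Summing over components gives $W\le18$ for every outcome. By Lemma 6, $|F|\le162$, so at least $810-162=648$ constraints remain. □

## 6 Related Work

The acquisition model and the Sudoku experiment are from [4]. Proposition 1 is an instance of the teaching-set argument of Goldman and Kearns [8]. The relation between violation sets and equivalent subnetworks is the hitting-set duality familiar from diagnosis [10]. Our contribution is the construction and analysis of these sets for Sudoku. We know of no earlier superpolynomial lower bound for this target.

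The closest work is that of Demoen and Garcia de la Banda [5]. They showed that 21 of the 27 all-different constraints of $9\times9$ Sudoku are necessary and sufficient. They also checked by computer that certain networks of 648 disequalities cannot be reduced further, and conjectured Theorem 2. Lemma 1 restates their counting argument in terms of a graph. The question of which units need to be checked was also studied by Jeřábek, Huynh and others [9], and it has a matroid-theoretic solution [9, 11]. Redundant disequalities in Latin squares were classified in [6], and we include Proposition 2 only for comparison.

The counterexamples in [5] exchange two symbols in some cells of a solution, and we borrow the idea of using two symbols. For our bounds we must also prescribe the violated pair inside each broken unit, which is the purpose of Lemmas 2 and 3. Distributing groups of symbols among segments is a familiar way to build Sudoku grids; see, for instance, [7]. Lemma 2 adds two symbols that change group from one stack to another.

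Our bounds do not conflict with the success of other acquisition systems on Sudoku. QuAcq [2] asks the user to classify partial assignments, so a disequality can be tested on its own. The complexity of that model is studied in [2, 3]. ModelSeeker [1] proposes constraints from regular patterns and does not establish convergence. Theorem 1 shows that some departure from the model of [4] is necessary to acquire Sudoku with few examples.

## 7 Conclusion

We have shown that exact acquisition of Sudoku from complete examples, over any bias containing its disequalities, takes superpolynomially many examples, and more than a billion on the usual grid. Background knowledge and query selection cannot lower these bounds. The same construction proves that 648 of the 810 disequalities are necessary to define $9\times9$ Sudoku.

We have not proved a matching upper bound on $\nu(S_m)$, and our results do not cover the $4\times4$ grid. For $m\ge4$, removing the line pairs of one line per chute discards $m^4(m-1)$ disequalities without changing the solutions. We leave open whether this is optimal.
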